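# F-Score as an Average: A Short Proof of Optimal Task Assignment in QASCA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The crowdsourcing system QASCA (Zheng et al., SIGMOD 2015) chooses $k$ of $n$ questions for a worker so as to maximize F-score\*, a probabilistic version of the F-score. Its main theorem says that a certain update strictly increases every estimate below the optimal score, never overshoots, and leaves the optimal score fixed. The published proof runs an auxiliary algorithm on the unknown optimal assignment and applies Dinkelbach's convergence theorem to it. In this paper, we prove the theorem in one paragraph, with no auxiliary algorithm, no fractional programming and no cited result. F-score\* is an average, and an optimal result contains nothing below its own average. Hence thresholding at or below the optimum keeps that result and adds only items that reach the threshold. As in the original, we take any weight $\alpha\in(0,1)$ and any distribution matrices on which the score is defined. We also give a self-contained correctness proof for the full assignment algorithm in exact arithmetic, and show that it makes at most $2n+2$ updates.

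**Categories and Subject Descriptors**

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

**Keywords**

Crowdsourcing; Task Assignment; F-score

## 1. INTRODUCTION

A crowdsourcing platform must decide which questions to show to each arriving worker. In entity resolution, for example, a question asks whether two records describe the same product, and the final labels are commonly judged by their F-score. Zheng, Wang, Li, Cheng and Feng [12] built the system QASCA to make this decision with the metric in mind. It predicts how the worker's answers would change the label probabilities, and assigns the $k$ questions that yield the best predicted score.

This optimization is not immediate, because the best label for one question depends on all the others. QASCA therefore keeps an estimate $\delta$ of the optimal score. It labels questions by comparing their probabilities with $\alpha\delta$, finds the best assignment under that rule, and takes the resulting score as its new estimate. The main theorem of [12] (Theorem 3 there) states that this update climbs to the optimum and stays there.

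The only proof of that theorem known to us is the one in [12]. It casts the labeling of a fixed matrix as a 0-1 fractional program and solves it by an iterative algorithm. It then imports the monotone convergence of that algorithm from Dinkelbach [6]. Finally, it compares the update with a run of that algorithm on the optimal assignment.

**Our approach.** We keep the idea of testing the update on an optimal assignment. Two observations replace everything else.

• **The score is an average.** After rescaling, F-score\* is the mean of the probabilities of the questions that receive the target label, together with a zero of fixed weight.

• **Thresholding keeps an optimal result.** An optimal set has no member below its own average, since deleting that member would improve it. A threshold $\delta$ no larger than the optimum therefore keeps the whole set. Whatever it adds is at least $\delta$, so the new average is at least $\delta$, and strictly larger unless $\delta$ is already optimal.

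The paper contains the following results, all under the assumptions of Section 2.

(1) We prove the main theorem of [12] at full strength from these two observations (Theorem 1). The threshold rule, proved separately in [12], is a special case (Corollary 1).

(2) We verify the subroutine that computes the update (Theorem 2). This part follows [12] and [6], and is included so that no step rests on their results.

(3) We show that the whole algorithm returns an optimal assignment from any initial estimate, within $2n+2$ updates in exact arithmetic (Theorem 3). Section 4.3 explains why a linear number of updates can be necessary.

Section 2 fixes the problem, Section 3 rewrites the score, and Section 4 states the results. Earlier work is discussed in Section 5, and Section 6 concludes. As in [12], the proofs are in the Appendix.

## 2. THE TASK ASSIGNMENT PROBLEM

### 2.1 Question Model

There are $n$ questions, indexed by $1,\dots,n$, each with a target label and a non-target label. In a *distribution matrix* $Q$, the entry $Q_{i,1}\in[0,1]$ is the probability that the target label is correct for question $i$. We identify a *result* with the set $A\subseteq\{1,\dots,n\}$ of questions that receive the target label. For a fixed $\alpha\in(0,1)$, its F-score\* [12, Equation 9] is

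$$
f(Q,A)=\frac{\sum_{i\in A}Q_{i,1}}{\alpha|A|+(1-\alpha)\sum_{i=1}^n Q_{i,1}}. \tag{1}
$$

For (1) to be defined for every $A$, the first column of $Q$ must not be entirely zero. We assume this of every matrix that we score, as [12] does implicitly.

### 2.2 Task Assignment

When worker $w$ arrives, we are given a current matrix $Q^c$, an estimated matrix $Q^w$, a candidate set $S^w$ of questions, and an integer $1\le k\le|S^w|$. No relation between $Q^c$ and $Q^w$ is assumed. A *feasible assignment* is a $k$-element set $X\subseteq S^w$. The matrix $Q^X$ takes row $i$ from $Q^w$ if $i\in X$, and from $Q^c$ otherwise.

DEFINITION 1. *The optimal score is $\delta^*=\max_X\max_A f(Q^X,A)$, where $X$ ranges over feasible assignments. An assignment $X$ is optimal if $\max_A f(Q^X,A)=\delta^*$.*

Running times count exact arithmetic operations and comparisons.

## 3. EVALUATING F-SCORE\* AS AN AVERAGE

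Given $Q$, call $y_i=Q_{i,1}/\alpha$ the *value* of question $i$, and put $c=(1-\alpha)\sum_{i=1}^n y_i>0$. Dividing the numerator and denominator of (1) by $\alpha$ gives

$$
f(Q,A)=\frac{\sum_{i\in A}y_i}{|A|+c}. \tag{2}
$$

Thus the score is the average of the values in $A$, each of weight one, and a zero of weight $c$. The weight $c$ does not depend on $A$. QASCA's labeling rule for an estimate $\delta$ selects the *threshold set*

$$
A_\delta(Q)=\{i: Q_{i,1}\ge\alpha\delta\}=\{i:y_i\ge\delta\}.
$$

EXAMPLE 1. *Take $\alpha=1/2$ and the probabilities $0.35$ and $0.9$ from [12, Example 2]. The values are $0.7$ and $1.8$, and $c=1.25$. The best result is $\{2\}$, with average $1.8/2.25=0.8$. Thresholding at $0$ keeps question 2 and adds the value $0.7$, which gives the average $2.5/3.25\approx0.77$. Thresholding at this new estimate still keeps question 2 but adds nothing, so it reaches $0.8$.*

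## 4. ONLINE ASSIGNMENT ALGORITHMS

### 4.1 The Update Reaches the Optimum

We first recall the update of [12, Definition 2].

DEFINITION 2 (UPDATE). *For a real number $\delta$, let*

$$
U(\delta)=\max_X f\big(Q^X,A_\delta(Q^X)\big),
$$

*where $X$ ranges over feasible assignments.*

With $\delta_{t+1}=U(\delta_t)$, the two assertions below are exactly Properties 1 and 2 of [12, Theorem 3].

THEOREM 1. *If $\delta<\delta^*$, then $\delta<U(\delta)\le\delta^*$. If $\delta=\delta^*$, then $U(\delta)=\delta^*$.*

The proof (Appendix A) uses only Equation 2. Taking $Q^c=Q^w=Q$ makes every $Q^X$ equal to $Q$, and the second assertion then becomes the threshold rule [12, Theorem 2].

COROLLARY 1. *Let $\lambda^*=\max_A f(Q,A)$. Then $\{i:Q_{i,1}\ge\alpha\lambda^*\}$ is an optimal result for $Q$.*

**Remarks:** The proof never uses the form of the matrices $Q^X$, so Theorem 1 holds for any nonempty finite family of matrices. It also holds if zero columns are admitted with the convention $0/0=0$. Indeed, if $\delta^*>0$, an optimal matrix has a nonzero first column and the proof is unchanged. If $\delta^*=0$, every score is zero and the claim is trivial.

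### 4.2 Computing the Update

Fix $\delta$. Under the threshold rule, a question with probability $p$ contributes

$$
a(p)=p\cdot\mathbb 1_{\{p\ge\alpha\delta\}}
\qquad\text{and}\qquad
e(p)=\alpha\cdot\mathbb 1_{\{p\ge\alpha\delta\}}+(1-\alpha)p
$$

to the numerator and denominator of (1), respectively. For $i\in S^w$, let $b_i=a(Q^w_{i,1})-a(Q^c_{i,1})$ and $d_i=e(Q^w_{i,1})-e(Q^c_{i,1})$. Define

$$
N(X)=\sum_{i=1}^n a(Q^c_{i,1})+\sum_{i\in X}b_i,
\qquad
D(X)=\sum_{i=1}^n e(Q^c_{i,1})+\sum_{i\in X}d_i .
$$

A *step from $\lambda$* selects a set $X$ of $k$ candidates with the largest $b_i-\lambda d_i$, breaking ties arbitrarily, and returns $X$ and $\lambda'=N(X)/D(X)$. The subroutine of [12, Algorithm 3] starts at $\lambda=0$ and repeats steps until $\lambda'=\lambda$. The next statement covers that subroutine and [12, Theorem 4].

THEOREM 2. *Computing $U(\delta)$ is the 0-1 fractional program $\max_X N(X)/D(X)$, and the subroutine terminates with its optimal value and a maximizer.*

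### 4.3 The Complete Algorithm

The assignment algorithm [12, Algorithm 2] computes $\delta_{t+1}=U(\delta_t)$ until $\delta_{t+1}=\delta_t$. It then outputs the maximizer found in the last update.

THEOREM 3. *From any real initial estimate $\delta_1$, the assignment algorithm stops after at most $2n+2$ updates and outputs an optimal assignment.*

The case $Q^c=Q^w$ gives the convergence of the labeling algorithm [12, Algorithm 1]. Arbitrary starting points matter because the experiments in [12] start from $\max_A f(Q^c,A)$, which can exceed $\delta^*$. For instance, with $n=k=1$, $\alpha=1/2$, $Q^c_{1,1}=4/5$ and $Q^w_{1,1}=4/7$, this start is $8/9$ while $\delta^*=8/11$.

**Time Complexity.** A step takes $\mathcal O(n)$ time, since the $k$ largest of $n$ numbers can be selected in worst-case linear time [2]. With $u$ updates of at most $v$ steps each, we recover the bound $\mathcal O(uvn)$ of [12], and now $u\le 2n+2$.

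The description of the algorithm as linear-time in [12] rests on the measurement $uv\le10$, and it does not hold in the worst case. For every even $n$, Appendix D gives an input on which the algorithm, started at $0$, makes $n/2+2$ updates and so takes $\Omega(n^2)$ time.

## 5. RELATED WORK

**Task Assignment:** The problem, the algorithms, Theorem 1, Corollary 1 and the reduction in Theorem 2 are due to Zheng et al. [12]. So is the idea of bounding the update from below through an optimal assignment. Our contribution is the direct proof of Theorem 1, together with the bounds on the number of updates.

**Optimal Thresholds:** The threshold rule has several proofs in the classification literature. Lipton et al. [8] obtain it for $F_1$ by testing the effect of adding one region to the positive class. Koyejo et al. [7] and Parambath et al. [10] treat more general ratios, and Della Vecchia [5] gives a recent derivation through an excess-utility identity.

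Equation 2 also has the form of expected revenue in the multinomial logit model, where Talluri and van Ryzin [11] showed that a threshold set is optimal. Adding and deleting items according to the current average is the standard argument there; see [1, Appendix A]. We claim no novelty for that device or for Corollary 1. Our point is that the same reasoning, applied *below* the optimal threshold, proves the whole of Theorem 1.

**Iterative Methods:** Dinkelbach's method [6] optimizes a ratio through a sequence of parametric problems, and Dadush et al. [4] study its iteration count for combinatorial problems. Appendix B is his argument in the finite case, and Theorem 1 does not depend on it. Michelot's algorithm for projection onto a simplex [9] is a close relative of the labeling iteration, as it discards entries below a running threshold while retaining the optimal support. Condat [3] showed that it is quadratic in the worst case. Appendix D borrows the idea of forcing one deletion per round.

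## 6. CONCLUSIONS AND FUTURE WORK

We have proved QASCA's main theorem by reading F-score\* as an average and observing that thresholding at or below the optimum keeps an optimal result. The threshold rule and the termination of the outer loop follow at once.

Two questions are left for future work: (1) which assumptions on the input explain the very small iteration counts measured in [12]; (2) whether an equally short argument can handle the exact expected F-score, which F-score\* only approximates.

## 7. REFERENCES

[1] T. Barre, O. El Housni, M. Ibn Brahim, A. Lodi, and D. Segev. Assortment optimization with visibility constraints. arXiv:2307.13656, 2023.

[2] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection. *Journal of Computer and System Sciences*, 7(4):448–461, 1973.

[3] L. Condat. Fast projection onto the simplex and the $\ell_1$ ball. *Mathematical Programming*, 158:575–585, 2016.

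[4] D. Dadush, Z. K. Koh, B. Natura, and L. A. Végh. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634, 2020.

[5] A. Della Vecchia. Post-processing guarantees for classification under linear-fractional performance metrics. arXiv:2612.30340, 2026.

[6] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13(7):492–498, 1967.

[7] O. Koyejo, N. Natarajan, P. Ravikumar, and I. S. Dhillon. Consistent binary classification with generalized performance metrics. In *NIPS*, 2014.

[8] Z. C. Lipton, C. Elkan, and B. Narayanaswamy. Thresholding classifiers to maximize F1 score. arXiv:1402.1892, 2014.

[9] C. Michelot. A finite algorithm for finding the projection of a point onto the canonical simplex of $\mathbb R^n$. *Journal of Optimization Theory and Applications*, 50(1):195–200, 1986.

[10] S. A. Puthiya Parambath, N. Usunier, and Y. Grandvalet. Theory of optimizing pseudolinear performance measures: Application to F-measure. arXiv:1505.00199, 2015.

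[11] K. Talluri and G. van Ryzin. Revenue management under a general discrete choice model of consumer behavior. *Management Science*, 50(1):15–33, 2004.

[12] Y. Zheng, J. Wang, G. Li, R. Cheng, and J. Feng. QASCA: A quality-aware task assignment system for crowdsourcing applications. In *SIGMOD*, 2015. doi:10.1145/2723372.2749430.

## APPENDIX

## A. PROOF FOR THEOREM 1

**Theorem 1:** If $\delta<\delta^*$, then $\delta<U(\delta)\le\delta^*$. If $\delta=\delta^*$, then $U(\delta)=\delta^*$.

PROOF. Let $\delta\le\delta^*$, and choose $X^*$ and $A^*$ with $f(Q^{X^*},A^*)=\delta^*$. By (2), applied to $Q^{X^*}$, the score $\delta^*$ is an average of total weight $W=|A^*|+c>0$. Every value in $A^*$ is at least $\delta^*$, because deleting a value below the average would raise the average. Hence $A_\delta(Q^{X^*})$ consists of $A^*$ and $j\ge0$ further questions, each of value at least $\delta$. Therefore

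$$
\delta^*\ \ge\ U(\delta)\ \ge\ f\big(Q^{X^*},A_\delta(Q^{X^*})\big)\ \ge\ \frac{W\delta^*+j\delta}{W+j},
$$

where the first two inequalities are the definitions of $\delta^*$ and $U$. The last expression exceeds $\delta$ if $\delta<\delta^*$, and equals $\delta^*$ if $\delta=\delta^*$. $\square$

## B. PROOF FOR THEOREM 2

**Theorem 2:** Computing $U(\delta)$ is the 0-1 fractional program $\max_X N(X)/D(X)$, and the subroutine terminates with its optimal value and a maximizer.

PROOF. Assigning question $i$ changes its contributions to (1) by $b_i$ and $d_i$, and changes no other question's contributions. So $f(Q^X,A_\delta(Q^X))=N(X)/D(X)$ with $D(X)>0$. Both $N$ and $D$ are affine in the indicator vector of $X$, which proves the first claim.

A step from $\lambda$ chooses $X$ to maximize

$$
N(X)-\lambda D(X)=D(X)\left(\frac{N(X)}{D(X)}-\lambda\right).
$$

This maximum is positive if $\lambda<U(\delta)$, and zero if $\lambda=U(\delta)$. Thus $\lambda<\lambda'\le U(\delta)$ in the first case, and $\lambda'=\lambda$ in the second. The subroutine starts at $0\le U(\delta)$, and there are finitely many ratios. It therefore stops at $U(\delta)$, and its last set $X$ attains this value. $\square$

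## C. PROOF FOR THEOREM 3

**Theorem 3:** From any real initial estimate $\delta_1$, the assignment algorithm stops after at most $2n+2$ updates and outputs an optimal assignment.

PROOF. By definition, $U(\delta)\le\delta^*$ for every real $\delta$. With Theorem 1, this shows that $\delta^*$ is the only fixed point of $U$, and that $\delta_2,\delta_3,\dots$ increase strictly until they reach it.

The number $U(\delta)$ depends only on which of the at most $2n$ probabilities $Q^c_{i,1}$, $Q^w_{i,1}$ are at least $\alpha\delta$. So $U$ takes at most $2n+1$ values. The estimate thus equals $\delta^*$ after at most $2n+1$ updates, and one more update detects this. The last maximizer has a result of score $\delta^*$, so it is optimal. $\square$

## D. AN INPUT THAT NEEDS MANY UPDATES

Let $n=2m$, $\alpha=1/2$ and $Q^c=Q^w=Q$. Put $\varepsilon_j=(2n)^{j-m-1}$ for $0\le j\le m$, and $E=\varepsilon_1+\dots+\varepsilon_m\le m/4$. Give question $j\le m$ the value $1/2-\varepsilon_j$, and give each of the other $m$ questions the value $h=5/6-E/(3m)$. All values lie in $(0,1)$, so they come from valid probabilities. Moreover $h>1/2$ and $c=(mh+m/2-E)/2<m$.

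Let $B_j$ consist of the $m$ questions of value $h$ and the questions $1,\dots,j$. The choice of $h$ gives $f(Q,B_0)=mh/(m+c)=1/2$. Hence, for $1\le j\le m$,

$$
\frac12-f(Q,B_j)=\frac{\varepsilon_1+\dots+\varepsilon_j}{m+j+c}\in[\varepsilon_{j-1},\varepsilon_j),
$$

because $j<m+j+c\le2n$. Thresholding at $f(Q,B_j)$ therefore gives exactly $B_{j-1}$, and thresholding at $1/2$ gives $B_0$. Starting from $\delta_1=0$, the algorithm visits $B_m,B_{m-1},\dots,B_0$ with strictly increasing scores, and then confirms $B_0$. This takes $m+2$ updates, each of which reads all $n$ questions.
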